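\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[margin=2.2cm,top=2.6cm,bottom=3cm]{geometry}
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\bar x}
\newcommand{\Cp}{\mathcal C_p}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pw}[1]{^{\langle #1\rangle}}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{rem}[definition]{Remark}

\begin{document}

\title{The exact worst-case rate of the proximal point algorithm in $L^p$ spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
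\maketitle

\begin{abstract}
Arag\'on Artacho and Geoffroy characterized the metric subregularity of a convex subdifferential in Banach spaces by quadratic growth, with a view to the convergence of the proximal point algorithm. We determine how fast this algorithm, with the squared norm as proximal term, minimizes a lower semicontinuous convex function on an infinite-dimensional $L^p$ space when a minimizer exists but no growth is assumed. For $1<p<\infty$, $p\neq2$, and a constant proximal parameter, the worst-case error after $n$ steps has the exact order $n^{-\beta_p}$, where
$$\frac1{\beta_p}=1+2\max_{s\in\R}\frac{\sinh^2((1-2/p)s)}{\cosh^2 s}.$$
In $L^4$ this is $n^{-4/5}$, against $n^{-1}$ in Hilbert spaces. The exponent is the same in Sobolev spaces and Schatten classes. The upper bound comes from a substitute for Fej\'er monotonicity that holds in every Banach space, and it is attained by a single Lipschitz sublinear function. In these spaces we also find the sharp exponent for the excursion of the iterates under quadratic growth, the exact rate of convex gradient flows, and the worst-case exponent of steepest descent on smooth convex functions in the limit of small step sizes.
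\end{abstract}

\noindent{\bf Keywords:} Proximal point algorithm, Banach space, rate of convergence, Fej\'er monotonicity, metric subregularity, quadratic growth, steepest descent\\

\noindent{\bf AMS 2020 Subject Classification:} 49J52, 46B20, 65K10, 90C25.

\section{Introduction and preliminaries}

In~\cite{AG14} Arag\'on Artacho and Geoffroy proved that, in any Banach space, the subdifferential of a proper lower semicontinuous convex function $f$ is metrically subregular exactly when $f$ grows quadratically. One of their main motivations was the convergence of the proximal point algorithm
\begin{equation}\label{PPA}
x_{n+1}\in\argmin_{z}\Big\{f(z)+\frac{\lambda_n}{2}\|z-x_n\|^2\Big\},\qquad\lambda_n>0.
\end{equation}
In a Hilbert space, growth improves a convergence that takes place anyway~\cite{R76}. The distance from $x_n$ to each minimizer does not increase (Fej\'er monotonicity), and G\"uler~\cite{G91} showed that $f(x_n)-\min f=O(1/\sigma_n)$, where $\sigma_n:=\sum_{k<n}1/\lambda_k$. The best constant in this estimate was found in~\cite{THG17}. It is natural to ask what becomes of these facts in the Banach setting of~\cite{AG14}.

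The usual estimates for methods of this kind in other spaces assume something that confines the iterates: coercivity~\cite{B09}, a bounded sublevel set~\cite{KLOS14}, or a Kurdyka--\L ojasiewicz inequality~\cite{LT23}. The Hilbertian argument is not available, since convex gradient flows in normed spaces need not be contractive~\cite{OS12}. Recently, Richt\'arik and Qian~\cite{RQ26} gave examples in which a non-Euclidean descent step moves away from the solution, and noted that these do not exclude other Lyapunov functions.

We show that~\eqref{PPA} has such a Lyapunov function in every Banach space $X$, namely
$$\|x-\bx\|\,\big(f(x)-f(\bx)\big)^{\alpha(X)},$$
where $\bx$ is any minimizer and $\alpha(X)\in[0,1]$ measures the asymmetry of orthogonality in $X$. It gives the rate $\sigma_n^{-1/(1+2\alpha(X))}$. Our main result, Theorem~\ref{th:main}, is that this rate is exact in infinite-dimensional $L^p$ spaces. Put
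\begin{equation}\label{alphap}
\alpha_p:=\max_{s\in\R}\frac{\sinh^2((1-2/p)s)}{\cosh^2 s},\qquad\beta_p:=\frac1{1+2\alpha_p}.
\end{equation}
If $1<p<\infty$, $p\neq2$, $\inf\lambda_n>0$ and $\sigma_n\to\infty$, then in the worst case the error has order $\sigma_n^{-\beta_p}$ and $\|x_n\|$ has order $\sigma_n^{(1-\beta_p)/2}$. For example, $\alpha_4=1/8$. Thus in $L^4$, with a constant parameter, the error can decay like $n^{-4/5}$ while the iterates escape like $n^{1/10}$, and nothing worse can happen.

Several ingredients have precedents. The idea of playing the decrease of the error against the growth of a distance appears in the work of DeVore and Temlyakov on greedy algorithms~\cite{DT96}, together with the exponent $1/3$ that corresponds to $\alpha=1$, and in the analysis of AdaBoost in~\cite{MRS13}. A sharp exponent for the greedy algorithm, which concerns a quadratic objective, is obtained in~\cite{KS23}. The constant $\alpha(X)$ is a multiplicative relative of the skewness of Fitzpatrick and Reznick~\cite{FR83}, and $1+\alpha_p$ is the constant in an inequality of Liskevich and Semenov for Markov generators~\cite{LS96}.

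All Banach spaces are regarded as real, and $\Gamma(X)$ is the set of proper lower semicontinuous convex functions on $X$. The duality mapping is
$$J(x):=\partial\big(\tfrac12\|\cdot\|^2\big)(x)=\{x^*\in X^*\mid\ip{x^*}{x}=\|x\|^2=\|x^*\|^2\}.$$
A sequence satisfying~\eqref{PPA} is called a \emph{proximal sequence}, and we write $v_n:=x_{n+1}-x_n$. By the subdifferential sum rule, \eqref{PPA} is equivalent to
\begin{equation}\label{opt}
0\in\lambda_nJ(v_n)+\partial f(x_{n+1}),
\end{equation}
which has the form of the generalized iteration in~\cite[Section~4.1]{AG14}. For a number or a vector $\xi$ in a Hilbert space we put $\xi\pw r:=|\xi|^{r-1}\xi$, with $0\pw r:=0$. The notation $a_n\asymp b_n$ means that $a_n/b_n$ stays between two positive constants.

\begin{definition}
The \emph{asymmetry} $\alpha(X)$ of a Banach space $X$ is the least $\alpha\geq0$ such that
\begin{equation}\label{asym}
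-\ip{u^*}{v}\ip{v^*}{u}\leq\alpha\|u\|^2\|v\|^2\quad\text{for all }u,v\in X,\ u^*\in J(u),\ v^*\in J(v).
\end{equation}
\end{definition}

Clearly $\alpha(X)\leq1$, and $\alpha(X)=0$ for a Hilbert space. By the Hahn--Banach theorem, the asymmetry does not increase on passing to a subspace.

\begin{definition}
Let $1<p<\infty$. The class $\Cp$ consists of the Schatten class $S^p$ of operators on $\ell^2$, and of those closed subspaces of the spaces $L^p(\mu;H)$, with $H$ a Hilbert space, that contain an isometric copy of $\ell^p$.
\end{definition}

Normalized functions with disjoint supports span $\ell^p$ isometrically. Hence $\Cp$ contains every infinite-dimensional $L^p(\mu)$ and the Sobolev spaces $W^{k,p}(\Omega)$ with the norm $(\sum_{|j|\leq k}\|D^ju\|_p^p)^{1/p}$. The diagonal operators form a copy of $\ell^p$ in $S^p$. The spaces in $\Cp$ are uniformly convex and smooth, so $J$ and $J^{-1}$ are single-valued and each starting point generates exactly one proximal sequence.

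Section~2 establishes the Lyapunov function and the upper bounds in arbitrary Banach spaces. Section~3 computes the asymmetry of the spaces in $\Cp$ and constructs the extremal functions. Section~4 draws consequences for metrically subregular subdifferentials, gradient flows and steepest descent.

\section{A Fej\'er inequality in Banach spaces}

The basic estimate concerns a single affine function along a direction of steepest descent.

\begin{lemma}\label{lem:segment}
Let $\bx,x,v\in X$ and $\lambda>0$, and let $A$ be a continuous affine function whose linear part belongs to $-\lambda J(v)$. If $A(\bx)\leq0<A(x+v)$, then, with $\alpha=\alpha(X)$,
$$\|x+v-\bx\|\,A(x+v)^\alpha\leq\|x-\bx\|\,A(x)^\alpha.$$
\end{lemma}

\begin{proof}
We may take $\bx=0$. Let $-\lambda v^*$ be the linear part of $A$. For $t\in[0,1]$ put $z=x+tv$, $r(t)=\|z\|$ and $a(t)=A(z)$. Then $a'=-\lambda\|v\|^2$, so $a>0$ on $[0,1]$, and hence $r>0$. Since $A(0)\leq0$, we have $a(t)\leq-\lambda\ip{v^*}{z}$. Wherever the Lipschitz function $r$ is differentiable, $rr'=\ip{z^*}{v}$ for $z^*\in J(z)$. If $r'>0$ at such a point, then~\eqref{asym} gives
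$$rr'a\leq-\lambda\ip{z^*}{v}\ip{v^*}{z}\leq\alpha\lambda r^2\|v\|^2=-\alpha r^2a'.$$
If $r'\leq0$, the inequality $rr'a\leq-\alpha r^2a'$ is trivial. Therefore $\log r+\alpha\log a$ is nonincreasing.
\end{proof}

\begin{theorem}\label{th:fejer}
Let $X$ be a Banach space, $\alpha=\alpha(X)$ and $\beta=1/(1+2\alpha)$. Let $f\in\Gamma(X)$ have a minimizer $\bx$, let $(x_n)$ be a proximal sequence, and put
$$\Delta_n:=f(x_n)-f(\bx),\qquad R_n:=\|x_n-\bx\|.$$
Assume that $0<\Delta_0<\infty$. Then
\begin{equation}\label{fejer}
R_{n+1}\Delta_{n+1}^\alpha\leq R_n\Delta_n^\alpha\quad\text{whenever }\Delta_{n+1}>0.
\end{equation}
Moreover, with $Q_n:=1+\Delta_0\sigma_n/(2R_0^2)$,
\begin{equation}\label{rates}
\Delta_n\leq\Delta_0Q_n^{-\beta}\quad\text{and}\quad R_n\leq4R_0Q_n^{(1-\beta)/2}\quad\text{for all }n.
\end{equation}
\end{theorem}

\begin{proof}
By~\eqref{opt} there is $v^*\in J(v_n)$ such that $A(z):=\Delta_{n+1}-\lambda_n\ip{v^*}{z-x_{n+1}}$ is a minorant of $f-f(\bx)$. Thus $A(\bx)\leq0$ and
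\begin{equation}\label{decrease}
A(x_n)=\Delta_{n+1}+\lambda_n\|v_n\|^2\leq\Delta_n.
\end{equation}
Lemma~\ref{lem:segment} now gives~\eqref{fejer}.

Comparing $x_{n+1}$ with $x_n+\theta(\bx-x_n)$ in~\eqref{PPA}, we get
\begin{equation}\label{compare}
\Delta_{n+1}+\frac{\lambda_n}2\|v_n\|^2\leq(1-\theta)\Delta_n+\frac{\lambda_n}2\theta^2R_n^2,\qquad0\leq\theta\leq1.
\end{equation}
The choice $\theta=1$ shows that $R_{n+1}\leq2R_n$. Suppose that $\Delta_{n+1}>0$, and take $\theta=\min\{w,1\}$, where $w=\Delta_n/(\lambda_nR_n^2)$. Then $\Delta_{n+1}/\Delta_n$ is at most $1-w/2$ if $w\leq1$, and at most $1/(2w)$ if $w\geq1$. In both cases it is at most $(1+w/2)^{-1}$; that is,
\begin{equation}\label{recip}
\frac1{\Delta_{n+1}}\geq\frac1{\Delta_n}+\frac1{2\lambda_nR_n^2}.
\end{equation}
Multiplying by $\Delta_{n+1}^{-2\alpha}\geq\Delta_n^{-2\alpha}$ and using~\eqref{fejer}, we obtain
\begin{equation}\label{recip2}
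\Delta_{n+1}^{-1/\beta}\geq\Delta_n^{-1/\beta}+\frac1{2\lambda_nR_0^2\Delta_0^{2\alpha}}.
\end{equation}
Summation yields the first estimate in~\eqref{rates}.

For the second, note that $\alpha\beta=(1-\beta)/2$. Given $Q\geq1$, let $m$ be the first index with $\Delta_m\leq\Delta_0Q^{-\beta}$, or $m=\infty$ if there is none. By~\eqref{fejer}, $R_k\leq R_0Q^{\alpha\beta}$ for $k<m$. Since a step at most doubles the distance to $\bx$,
\begin{equation}\label{before}
R_k\leq2R_0Q^{(1-\beta)/2}\quad\text{for all }k\leq m.
\end{equation}
Take $Q=Q_n$. If $n\leq m$ we are done. Otherwise, by~\eqref{decrease} and the Cauchy--Schwarz inequality,
$$\|x_n-x_m\|^2\leq\sigma_n\sum_{k\geq m}\lambda_k\|v_k\|^2\leq\sigma_n\Delta_0Q_n^{-\beta}\leq2R_0^2Q_n^{1-\beta},$$
which together with~\eqref{before} proves the claim.
\end{proof}

For a constant parameter the initial value of $f$ can be eliminated.

\begin{corollary}\label{cor:const}
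Let $f\in\Gamma(X)$ have a nonempty set $S$ of minimizers, and let $\lambda_n=\lambda$ for all $n$. Then every proximal sequence satisfies
$$f(x_n)-\min f\leq8\lambda\,d^2(x_0,S)\,n^{-1/(1+2\alpha(X))},\qquad n\geq1.$$
\end{corollary}

\begin{proof}
Fix $\bx\in S$ and assume that $\Delta_n>0$. Comparing $x_1$ with $\bx$ in~\eqref{PPA} gives $\Delta_1\leq D:=\lambda R_0^2/2$ and $R_1\leq2R_0$. By~\eqref{recip2} for the sequence started at $x_1$,
$$\Delta_n^{-1/\beta}\geq D^{-1/\beta}\Big(1+\frac{n-1}{16}\Big)\geq D^{-1/\beta}\,\frac n{16}.$$
Hence $\Delta_n\leq16Dn^{-\beta}$, and it remains to take the infimum over $\bx$.
\end{proof}

\section{The exact rate in $L^p$}

The substitution $t=e^{4s/p}$ in~\eqref{alphap} shows that
\begin{equation}\label{phi}
\alpha_p=\max_{t>0}\varphi(t)^2,\qquad\varphi(t):=\frac{t^{p/2}-t}{\sqrt t\,(1+t^{p/2})}.
\end{equation}
We first bound the asymmetry by this number. The scalar form of inequality~\eqref{LS} below is the one used in~\cite{LS96}.

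\begin{proposition}\label{prop:alpha}
If $1<p<\infty$ and $X\in\Cp$, then $\alpha(X)\leq\alpha_p$.
\end{proposition}

\begin{proof}
For any $\xi,\eta$ in a real Hilbert space,
\begin{equation}\label{LS}
\ip{\xi\pw{p-1}-\eta\pw{p-1}}{\xi-\eta}\leq(1+\alpha_p)\,|\xi\pw{p/2}-\eta\pw{p/2}|^2.
\end{equation}
Indeed, we may assume that $|\xi|=1$, $|\eta|=t>0$ and $\ip\xi\eta=t\theta$ with $|\theta|\leq1$. The inequality then reads
$$1+t^p-\theta(t+t^{p-1})\leq(1+\alpha_p)(1+t^p-2\theta t^{p/2}).$$
It holds for $\theta=-1$ by~\eqref{phi}, and for $\theta=1$ because $t+t^{p-1}\geq2t^{p/2}$. Both sides are affine in $\theta$, so it holds throughout.

Let $u,v$ be unit vectors of $L^p(\mu;H)$, so that $J(u)=u\pw{p-1}$ and $J(v)=v\pw{p-1}$. Apply~\eqref{LS} in $H\otimes H$ to $\xi=u(\omega)\otimes v(\omega')$ and $\eta=v(\omega)\otimes u(\omega')$, and integrate in both variables. This gives
$$2-2\ip{J(u)}{v}\ip{J(v)}{u}\leq(1+\alpha_p)\Big(2-2\Big(\int\ip{u\pw{p/2}}{v\pw{p/2}}\,d\mu\Big)^2\Big)\leq2+2\alpha_p,$$
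which settles the case of $L^p(\mu;H)$ and its subspaces.

The map $u\mapsto2^{-1/p}\left(\begin{smallmatrix}0&u\\u^*&0\end{smallmatrix}\right)$, where $u^*$ is here the adjoint, embeds $S^p$ isometrically into the self-adjoint part of a copy of $S^p$. So let $u,v$ be self-adjoint of norm one, with orthonormal eigenbases $(e_i)$, $(e_j')$ and eigenvalues $(s_i)$, $(t_j)$. As in the usual proof of Klein's trace inequality, give the pair $(i,j)$ the mass $|\ip{e_i}{e_j'}|^2$. The functions $U(i,j)=s_i$ and $V(i,j)=t_j$ are unit vectors of the resulting $L^p$ space, and
$$\ip{J(u)}{v}=\tr(u\pw{p-1}v)=\sum_{i,j}s_i\pw{p-1}t_j|\ip{e_i}{e_j'}|^2=\ip{J(U)}{V}.$$
Likewise $\ip{J(v)}{u}=\ip{J(V)}{U}$, and the previous case applies.
\end{proof}

To attain the rate of Theorem~\ref{th:fejer}, we will make the position and the step of a sequence extremal for~\eqref{asym} at every iteration. The difficulty is that all the resulting affine functions must support one convex function.

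Fix $p\neq2$. Since $\varphi(1/t)=-\varphi(t)$, there is $b>0$ with $\varphi(b)=\sqrt{\alpha_p}>0$. Put
$$T:=b^{p/2}>b,\qquad\rho:=\frac T{1+T},\qquad g:=\frac{T-b}{1+T},\qquad\gamma:=\frac bg.$$
Direct computation gives
\begin{equation}\label{moments}
\rho-(1-\rho)b=g,\qquad(1-\rho)b^{p-1}-\rho=\frac T\gamma,\qquad\rho+(1-\rho)b^p=T,\qquad\frac g\gamma=\alpha_p.
\end{equation}
The equation $\varphi'(b)=0$ reads $pT(1+b)=(T+b)(1+T)$, whence
\begin{equation}\label{key}
p(1-g)=\frac{T+b}T<\frac{T(1+b)}{T-b}=\gamma+1.
\end{equation}
This inequality is what will ensure convexity. Let
$$\nu(h):=\rho(1-h)^p+(1-\rho)(1+bh)^p=1-pgh+O(h^2).$$
Comparing derivatives at $0$ and using~\eqref{key}, we find $h_*\in(0,1)$ such that
\begin{equation}\label{hstar}
\nu(h)<1\quad\text{and}\quad\nu(h)\leq(1+\gamma h)(1-h)^{p-1}\quad\text{for }0<h\leq h_*.
\end{equation}

\begin{proposition}\label{prop:polygon}
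Let $1<p<\infty$, $p\neq2$, and let $X$ contain an isometric copy of $\ell^p$. Given $h_n\in(0,h_*]$ with $\sum h_n=\infty$, define
\begin{equation}\label{RF}
R_0=F_0=1,\qquad R_{n+1}=\nu(h_n)^{-1/p}R_n,\qquad F_{n+1}=\frac{F_n}{1+\gamma h_n}.
\end{equation}
Then there are $x_n\in X$ and $y_n^*\in X^*$ such that, with $v_n=x_{n+1}-x_n$,
\begin{enumerate}
\item[\rm(i)] $\|x_n\|=R_n$ and $\|v_n\|=T^{1/p}h_nR_{n+1}$;
\item[\rm(ii)] $\ip{y_n^*}{v_n}=-\|y_n^*\|\|v_n\|$;
\item[\rm(iii)] $\ip{y_k^*}{x_n}\leq F_n$ for all $k,n\geq0$, with equality if $n\in\{k,k+1\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Functionals extend with the same norm, so we may assume that $X=\ell^p$, with coordinates $j\geq0$. Put
$$P_n:=\prod_{k<n}(1-h_k)^{-1},\qquad M_n:=\prod_{k<n}(1+bh_k)^{-1},\qquad W_n:=\rho\Big(\frac{R_{n+1}}{P_{n+1}}\Big)^p\quad(n\geq0),$$
and $W_{-1}:=1$. Since $\nu(h)/(1-h)^p\geq1+(1-\rho)bh$, the sequence $(W_n)_{n\geq-1}$ decreases to $0$. Thus $x_0(j):=(W_{j-1}-W_j)^{1/p}$ defines a unit vector. Define $x_{n+1}$ by
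\begin{equation}\label{step}
x_n(j)=\big(1-h_nm_n(j)\big)x_{n+1}(j),\qquad m_n(j):=\begin{cases}-b,&j\leq n,\\1,&j>n.\end{cases}
\end{equation}
So coordinate $j$ grows during the first $j$ steps and shrinks afterwards. We claim that
\begin{equation}\label{mass}
\sum_{j>n}x_{n+1}(j)^p=\rho R_{n+1}^p,\qquad\sum_{j\leq n}x_{n+1}(j)^p=(1-\rho)R_{n+1}^p.
\end{equation}
The first sum equals $P_{n+1}^pW_n$, as required. If $\|x_n\|=R_n$, then by~\eqref{step}
$$\nu(h_n)R_{n+1}^p=\|x_n\|^p=(1-h_n)^p\rho R_{n+1}^p+(1+bh_n)^p\sum_{j\leq n}x_{n+1}(j)^p.$$
This gives the second identity, and hence $\|x_{n+1}\|=R_{n+1}$. The claim follows by induction. Since $v_n=h_nm_nx_{n+1}$ (a coordinatewise product), \eqref{moments} and~\eqref{mass} give~(i).

Next let
$$y_n^*:=-c_n(m_nx_{n+1})\pw{p-1},\qquad c_n:=\frac{\gamma F_{n+1}}{TR_{n+1}^p},$$
the power being taken coordinatewise. This is a negative multiple of $J(v_n)$, so (ii) holds. By~\eqref{moments} and~\eqref{mass},
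$$\ip{y_n^*}{x_{n+1}}=F_{n+1},\qquad\ip{y_n^*}{v_n}=-\gamma h_nF_{n+1}=F_{n+1}-F_n,$$
which proves the equalities in~(iii).

For the inequalities, fix $k$ and put $D_n:=F_n-\ip{y_k^*}{x_n}$, so that $D_k=D_{k+1}=0$. By~\eqref{hstar}, and since $1-h\leq1+bh$,
\begin{equation}\label{mono}
\text{the sequences}\quad\frac{R_n^p}{P_n^{p-1}F_n}\quad\text{and}\quad\frac{R_n^p}{M_n^{p-1}F_n}\quad\text{are nondecreasing.}
\end{equation}

Consider first $n\geq k$. Writing~\eqref{step} as $x_n=(1+bh_n)x_{n+1}-(1+b)h_nx_{n+1}\mathbf 1_{j>n}$, we find
\begin{equation}\label{forward}
D_n=(1+bh_n)D_{n+1}+h_nF_{n+1}(\gamma-b-K_n),\qquad K_n:=-\frac{1+b}{F_{n+1}}\ip{y_k^*}{x_{n+1}\mathbf 1_{j>n}}.
\end{equation}
For $j>n$ we have $m_k(j)=1$ and $x_{k+1}(j)=(P_{k+1}/P_{n+1})x_{n+1}(j)$. Hence, by~\eqref{mass},
$$K_n=(1+b)c_k\rho P_{k+1}^{p-1}\,\frac{R_{n+1}^p}{P_{n+1}^{p-1}F_{n+1}},$$
which is nondecreasing in $n$ by~\eqref{mono}. Taking $n=k$ in~\eqref{forward} shows that $K_k=\gamma-b$. Therefore $D_n\leq(1+bh_n)D_{n+1}$ for $n\geq k$, and $D_n\geq0$ for these $n$ by induction.

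Consider now $n\leq k$. Writing~\eqref{step} as $x_n=(1-h_n)x_{n+1}+(1+b)h_nx_{n+1}\mathbf 1_{j\leq n}$, we find
\begin{equation}\label{backward}
D_n=(1-h_n)D_{n+1}+h_nF_{n+1}(\gamma+1-K_n'),\qquad K_n':=\frac{1+b}{F_{n+1}}\ip{y_k^*}{x_{n+1}\mathbf 1_{j\leq n}}.
\end{equation}
For $j\leq n$ we have $m_k(j)=-b$ and $x_{k+1}(j)=(M_{k+1}/M_{n+1})x_{n+1}(j)$. Hence
$$K_n'=(1+b)c_k(1-\rho)b^{p-1}M_{k+1}^{p-1}\,\frac{R_{n+1}^p}{M_{n+1}^{p-1}F_{n+1}}$$
is nondecreasing in $n$, and $K_k'=\gamma+1$ by~\eqref{backward}. Therefore $D_n\geq(1-h_n)D_{n+1}$ for $n\leq k$, and $D_n\geq0$ by backward induction.
\end{proof}

We can now prove the main result.

\begin{theorem}[Exact rate]\label{th:main}
Let $1<p<\infty$, $p\neq2$, and $X\in\Cp$. Suppose that $\inf_n\lambda_n>0$ and $\sigma_n\to\infty$.
\begin{enumerate}
\item[\rm(i)] For every $f\in\Gamma(X)$ attaining its minimum and every starting point, the proximal sequence satisfies
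$$f(x_n)-\min f=O\big(\sigma_n^{-\beta_p}\big),\qquad\|x_n\|=O\big(\sigma_n^{(1-\beta_p)/2}\big).$$
\item[\rm(ii)] There are a Lipschitz sublinear function $f:X\to[0,\infty)$ and a unit vector $x_0$ whose proximal sequence satisfies
$$f(x_n)-\min f\asymp(1+\sigma_n)^{-\beta_p},\qquad\|x_n\|\asymp(1+\sigma_n)^{(1-\beta_p)/2}.$$
\end{enumerate}
\end{theorem}

\begin{proof}
If $x_1$ is a minimizer, the sequence is constant from there on. Otherwise, (i) follows from Proposition~\ref{prop:alpha} and Theorem~\ref{th:fejer}, applied to the sequence started at $x_1$.

For (ii) we choose the numbers $h_n$ so that the points of Proposition~\ref{prop:polygon} satisfy~\eqref{opt}. With the notation~\eqref{RF}, put $Z_n:=R_n^2/F_n$. Then $Z_0=1$ and $Z_{n+1}=\omega(h_n)Z_n$, where
$$\omega(h):=(1+\gamma h)\nu(h)^{-2/p},\qquad\omega(h)-1\asymp h\quad\text{on }(0,h_*].$$
Let $\eta:=h_*\inf_n\lambda_n$. Since $\eta/\lambda_n\leq h_*$ and $Z_n\geq1$, the intermediate value theorem allows us to choose $h_n\in(0,h_*]$ recursively with $h_n\omega(h_n)Z_n=\eta/\lambda_n$; that is,
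\begin{equation}\label{hn}
h_nZ_{n+1}=\eta/\lambda_n.
\end{equation}
Then $Z_{n+1}-Z_n\asymp h_nZ_{n+1}\asymp1/\lambda_n$. Hence $Z_n\asymp1+\sigma_n\to\infty$, which forces $\sum h_n=\infty$. Moreover, \eqref{hn} gives $h_n\leq h_*/Z_{n+1}$, so for some constant $C$,
$$h_n^2\leq C\,\frac{Z_{n+1}-Z_n}{Z_{n+1}^2}\leq C\Big(\frac1{Z_n}-\frac1{Z_{n+1}}\Big).$$
Thus $\sum h_n^2<\infty$. Taking logarithms in~\eqref{RF} and writing $t_n=\sum_{k<n}h_k$, we get $F_n\asymp e^{-\gamma t_n}$, $R_n\asymp e^{gt_n}$ and $Z_n\asymp e^{(\gamma+2g)t_n}$. Since $\gamma/(\gamma+2g)=\beta_p$ by~\eqref{moments},
\begin{equation}\label{asymp}
F_n\asymp Z_n^{-\beta_p},\qquad R_n\asymp Z_n^{(1-\beta_p)/2}.
\end{equation}

Take $x_n$ and $y_n^*$ from Proposition~\ref{prop:polygon}. The norms
$$\|y_n^*\|=\frac{F_n-F_{n+1}}{\|v_n\|}=\frac{\gamma F_{n+1}}{T^{1/p}R_{n+1}}$$
are bounded. Therefore
$$f(x):=\eps\max\Big\{0,\ \sup_k\ip{y_k^*}{x}\Big\},\qquad\eps:=\eta T^{2/p}/\gamma,$$
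is Lipschitz and sublinear, with $\min f=f(0)=0$. By Proposition~\ref{prop:polygon}(iii), $f(x_n)=\eps F_n$ and
\begin{equation}\label{onsegment}
\eps y_n^*\in\partial f(z)\quad\text{for every }z\in[x_n,x_{n+1}].
\end{equation}
Finally, \eqref{hn} says that $\eps\|y_n^*\|=\lambda_n\|v_n\|$, so $-\eps y_n^*=\lambda_nJ(v_n)$ by Proposition~\ref{prop:polygon}(ii). Thus~\eqref{opt} holds, and~\eqref{asymp} gives the stated orders.
\end{proof}

\begin{rem}\rm~
\begin{enumerate}
\item Comparing (ii) with Theorem~\ref{th:fejer} shows that $\alpha(X)=\alpha_p$ for $X\in\Cp$. By~\eqref{alphap}, conjugate exponents give the same $\beta_p$. Also, $1/3<\beta_p<1$ for $p\neq2$, and $\beta_p\to1/3$ as $p\to1$ or $p\to\infty$.
\item The points $x_0,\dots,x_n$ lie in the span of the first $n$ coordinate vectors and the remaining tail of $x_0$. By restricting $f$ to this span, we see that the bound $8\lambda d^2(x_0,S)n^{-\beta_p}$ is sharp, up to a factor depending only on $p$, already in $\R^{n+1}$ with the $p$-norm.
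\item The lower bound concerns the iteration~\eqref{PPA}. It does not apply to the methods in which the squared distance is replaced by a Bregman distance~\cite{CT93}. We do not claim that Theorem~\ref{th:fejer} is sharp in every Banach space.
\end{enumerate}
\end{rem}

\section{Consequences}

We now apply the two halves of the argument to three related problems. As before, $\alpha=\alpha(X)$ and $\beta=1/(1+2\alpha)$, while $\Delta_0$ and $R_0$ denote the initial error and the initial distance to a given minimizer $\bx$. We assume that $0<\Delta_0<\infty$.

\subsection{Metric subregularity and the excursion of the iterates}

Let $S$ be the set of minimizers of $f\in\Gamma(X)$. By~\cite[Theorem~2.1]{AG14}, $\partial f$ is metrically subregular at $\bx$ for $0$ if and only if there are $a,c>0$ such that
\begin{equation}\label{QG}
f(x)\geq\min f+c\,d^2(x,S)\quad\text{whenever }\|x-\bx\|\leq a.
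\end{equation}
To use this local condition, one must keep the iterates near $\bx$. The standard length estimate (see~\cite{BNPS17,LT23}) confines them to a ball with radius of order $R_0Q^{1/2}$, where
$$Q:=\max\{1,\ \Delta_0/(cR_0^2)\}.$$
Combining it with~\eqref{fejer} gives the right exponent, which in $L^4$ is $1/10$.

\begin{corollary}\label{cor:QG}
Let $X$ be a Banach space and let $f\in\Gamma(X)$ satisfy~\eqref{QG}. If $4R_0Q^{(1-\beta)/2}\leq a$, then every proximal sequence satisfies
$$\|x_n-\bx\|\leq4R_0Q^{(1-\beta)/2}\quad\text{and}\quad\Delta_{n+1}\leq\frac{\Delta_n}{1+c/\lambda_n}\quad\text{for all }n.$$
If also $\sigma_n\to\infty$, it converges to some $x_\infty\in S$, and $\|x_n-x_\infty\|\leq2\sqrt{\Delta_n/c}$. For $X\in\Cp$, $p\neq2$, the exponent $(1-\beta_p)/2$ cannot be lowered, even if $S=\{\bx\}$ and~\eqref{QG} holds on all of $X$.
\end{corollary}

\begin{proof}
Suppose that $R_k\leq a$ and $\Delta_k>0$, and let $\theta=1-\Delta_{k+1}/\Delta_k$. For $s\in S$, the value of $f$ at $x_k+\theta(s-x_k)$ is at most $f(x_{k+1})$, so~\eqref{PPA} gives $\|v_k\|\leq\theta\|s-x_k\|$. Hence
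\begin{equation}\label{length}
\|v_k\|\leq\theta\sqrt{\Delta_k/c}\leq\frac2{\sqrt c}\big(\sqrt{\Delta_k}-\sqrt{\Delta_{k+1}}\big).
\end{equation}
If $\Delta_k=0$, then $v_k=0$. Take $m$ as in~\eqref{before}. Since $\Delta_m/c\leq R_0^2Q^{1-\beta}$ when $m$ is finite, \eqref{before} and~\eqref{length} give by induction $R_n\leq4R_0Q^{(1-\beta)/2}\leq a$ for all $n$.

By~\eqref{opt} and~\eqref{QG}, $\Delta_{n+1}\leq\lambda_n\|v_n\|\,d(x_{n+1},S)\leq\lambda_n\|v_n\|\sqrt{\Delta_{n+1}/c}$. With~\eqref{decrease} this yields $c\Delta_{n+1}\leq\lambda_n(\Delta_n-\Delta_{n+1})$. Thus $\Delta_n\to0$ if $\sigma_n\to\infty$, and the assertion on $x_\infty$ follows by summing~\eqref{length}.

For sharpness, take $f$ and $(x_n)$ from the proof of Theorem~\ref{th:main}(ii) with $\lambda_n=1$. For small $c$, the function $f_c:=\max\{f,c\|\cdot\|^2\}$ has $S=\{0\}$, $R_0=1$ and $Q=\eps/c$. As long as $Z_n\leq\eps/c$ we have $f_c(x_n)=f(x_n)$, and hence $\partial f(x_n)\subset\partial f_c(x_n)$, so the two proximal sequences agree. At the last such index $Z_n\asymp Q$, and $\|x_n\|\asymp Q^{(1-\beta_p)/2}$ by~\eqref{asymp}.
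\end{proof}

\subsection{Gradient flows}

By a \emph{gradient curve} of $f$ we mean a map $u:[0,\infty)\to X$ such that $u$ and $f\circ u$ are locally absolutely continuous and, for almost every $t$, $u'(t)$ exists and $0\in J(u'(t))+\partial f(u(t))$.

\begin{corollary}
In any Banach space, a gradient curve of a function $f\in\Gamma(X)$ with minimizer $\bx$ satisfies
$$f(u(t))-\min f\leq\Delta_0\big(1+\Delta_0t/R_0^2\big)^{-\beta}.$$
If $X\in\Cp$, $p\neq2$, then some nonnegative Lipschitz sublinear function has a gradient curve with $f(u(t))-\min f\asymp(1+t)^{-\beta_p}$.
\end{corollary}

\begin{proof}
Let $z=u-\bx$, $R=\|z\|$ and $\Delta=f(u)-f(\bx)$. For almost every $t$ there is $v^*\in J(u')$ with $-v^*\in\partial f(u)$. The subgradient inequality gives $\Delta'=-\|u'\|^2$ and $\Delta\leq-\ip{v^*}{z}\leq\|u'\|R$. While $\Delta>0$, the computation in Lemma~\ref{lem:segment} shows that $R\Delta^\alpha$ is nonincreasing. Therefore
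$$(\Delta^{-1/\beta})'\geq\Delta^{-2-2\alpha}\|u'\|^2\geq(R\Delta^\alpha)^{-2}\geq(R_0\Delta_0^\alpha)^{-2},$$
and the estimate follows by integration. For the second assertion, use Theorem~\ref{th:main}(ii) with $\lambda_n=1$. By~\eqref{onsegment}, the polygon $u(n+s)=x_n+sv_n$, $0\leq s\leq1$, is a gradient curve.
\end{proof}

\subsection{Steepest descent for smooth functions}

The slow rate is not caused by the nonsmoothness of the extremal functions. Consider steepest descent with a constant step size $\tau>0$:
\begin{equation}\label{SD}
-\tau\nabla f(z_i)\in J(z_{i+1}-z_i).
\end{equation}
The next theorem shows that, for $X\in\Cp$ and $p\neq2$, its worst-case exponent on convex functions with an $L$-Lipschitz derivative is at most $\beta_p$, and tends to $\beta_p$ as $\tau L\to0$. We do not determine it for a fixed value of $\tau L$.

\begin{theorem}\label{th:SD}
Let $\tau,L>0$.
\begin{enumerate}
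\item[\rm(i)] Let $X$ be a Banach space, and let $f:X\to\R$ be convex with an $L$-Lipschitz derivative and a minimizer $\bx$. If $\tau L<1/3$ and $\alpha':=\alpha(X)/(1-3\tau L)$, then every sequence~\eqref{SD} satisfies
$$f(z_i)-\min f\leq\Delta_0\Big(1+\frac{\tau\Delta_0\,i}{2R_0^2}\Big)^{-1/(1+2\alpha')}.$$
\item[\rm(ii)] Let $X\in\Cp$, $p\neq2$, and $\eps>0$. There are a convex function $f:X\to\R$ with an $L$-Lipschitz derivative and a minimizer, a sequence~\eqref{SD} and a constant $c>0$ such that $f(z_i)-\min f\geq c(1+i)^{-\beta_p-\eps}$ for all $i$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Define $\Delta_i$ and $R_i$ from $z_i$, and let $w=\tau\|\nabla f(z_i)\|^2/\Delta_i$. The inequality $f(z+v)\leq f(z)+\ip{\nabla f(z)}{v}+\frac L2\|v\|^2$ gives
$$w\leq2\tau L<1,\qquad\Delta_{i+1}\leq\big(1-(1-\tau L/2)w\big)\Delta_i.$$
The affine minorant $A(z)=\Delta_i+\ip{\nabla f(z_i)}{z-z_i}$ of $f-f(\bx)$ has $A(z_{i+1})=(1-w)\Delta_i>0$. By Lemma~\ref{lem:segment},
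$$R_{i+1}\leq(1-w)^{-\alpha}R_i\leq e^{\alpha w/(1-2\tau L)}R_i.$$
Since $(1-2\tau L)(1-\tau L/2)\geq1-3\tau L$, the sequence $R_i\Delta_i^{\alpha'}$ is nonincreasing. Also $\|\nabla f(z_i)\|\geq\Delta_i/R_i$, so~\eqref{recip} holds with $\lambda_i=1/\tau$. We conclude as in~\eqref{recip2}.

(ii) We round off the corners of the polygon in Proposition~\ref{prop:polygon}, taken with $h_n=h$ constant. Let $E_n:=F_n^{1+\delta}$, where $\delta>0$. Then $R_n=E_n^{-\hat\alpha}$, where $\hat\alpha\to g/\gamma=\alpha_p$ as $h,\delta\to0$. Fix $h$ and $\delta$ with $1/(1+2\hat\alpha)\leq\beta_p+\eps$. Below, $c$ and $C$ are positive constants depending only on $p,h,\delta,\tau$, and $n_0$ is a large integer.

\emph{The affine pieces.} Let $\chi_k$ be the increasing affine function on $\R$ that agrees with $s^{1+\delta}$ at $F_k$ and $F_{k+1}$, and put $A_k(x):=\chi_k(\ip{y_k^*}{x})$. The linear part $a_k^*$ of $A_k$ satisfies
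$$s_k:=\|a_k^*\|=\frac{E_k-E_{k+1}}{\|v_k\|}\asymp\frac{E_k}{R_k},\qquad-J^{-1}(a_k^*)=s_k\frac{v_k}{\|v_k\|}.$$
So $(s_k)$ is a decreasing geometric sequence and $s_k/E_k\to0$. By Proposition~\ref{prop:polygon}(iii),
$$E_n-A_k(x_n)\geq E_n-\chi_k(F_n)=E_kG(F_n/F_k),\qquad G(s):=s^{1+\delta}-\chi_0(s).$$
The continuous function $G$ is positive on $[0,\infty)\setminus[F_1,1]$, and $G(s)/s^{1+\delta}\to1$ at infinity. Consequently $A_k(0)\leq-cE_k$, and
\begin{equation}\label{margin}
A_k(x_n)=E_n\ \text{ if }n\in\{k,k+1\},\qquad A_k(x_n)\leq E_n-c\max\{E_k,E_n\}\ \text{ otherwise}.
\end{equation}

\emph{The function.} Let $w_k:=s_k^{3/2}$ and $B_k:=A_k+d_k$, where the constants $d_k$, with $|d_k|\leq Cs_k$, are chosen below. Following Nesterov's smoothing technique~\cite{N05}, put
$$f(x):=\max\Big\{\sum_{k\geq n_0}\big(\theta_kB_k(x)-\tfrac12w_k\theta_k^2\big)\ \Big|\ \theta_k\geq0,\ \sum_{k\geq n_0}\theta_k\leq1\Big\}.$$
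By compactness in the product topology and strict concavity, there is a unique maximizer $\theta(x)$. The function $f$ is convex, and $a^*(x):=\sum\theta_k(x)a_k^*\in\partial f(x)$. Adding the optimality conditions at two points $x,x'$ and using the Cauchy--Schwarz inequality, we get
$$\|a^*(x)-a^*(x')\|^2\leq\Lambda\sum_kw_k\big(\theta_k(x)-\theta_k(x')\big)^2\leq\Lambda\ip{a^*(x)-a^*(x')}{x-x'},$$
where $\Lambda:=\sum_{k\geq n_0}s_k^{1/2}$. For large $n_0$, therefore, $\nabla f=a^*$ is $L$-Lipschitz. Also $B_k(0)\leq0$ for $k\geq n_0$, so $\min f=f(0)=0$. A probability vector $\theta$ equals $\theta(x)$ as soon as there is $\mu\geq0$ with
\begin{equation}\label{KKT}
B_k(x)-w_k\theta_k\leq\mu\ \text{ for all }k\geq n_0,\quad\text{with equality if }\theta_k>0.
\end{equation}

\emph{The sequence.} We construct the points $z_i$ and the differences $d_{n+1}-d_n$ together, in phases $n\geq n_0$. A step with a functional $z^*$ means the displacement $-\tau J^{-1}(z^*)$. Phase $n$ begins at a point $\xi_n$, with $\xi_{n_0}=x_{n_0}$, and has two parts.
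\begin{enumerate}
\item[(a)] Make $\lfloor\|v_n\|/(\tau s_n)\rfloor$ steps with $a_n^*$, reaching a point $\eta_n$. Choose $d_{n+1}-d_n$ so that the affine function $H_n:=B_{n+1}-B_n$ has the value $-w_n$ at $\eta_n$.
\item[(b)] While the current point $x$ satisfies $H_n(x)<w_{n+1}$, step with $(1-t)a_n^*+ta_{n+1}^*$, where $t=(H_n(x)+w_n)/(w_n+w_{n+1})$. The first point with $H_n\geq w_{n+1}$ is $\xi_{n+1}$.
\end{enumerate}
By the monotonicity of $J^{-1}$ and~\eqref{margin}, each step in (b) increases $H_n$ by at least
$$\tau\ip{a_{n+1}^*-a_n^*}{-J^{-1}(a_{n+1}^*)}=\tau s_{n+1}\frac{(A_{n+1}-A_n)(x_{n+2})}{\|v_{n+1}\|}\geq cs_n^2.$$
Thus $t\in[0,1)$ throughout, and (b) consists of at most $Cs_n^{-1/2}$ steps of length at most $\tau s_n$. Since $\|\eta_n-x_{n+1}\|\leq\|\xi_n-x_n\|+\tau s_n$, the accumulated deviation from the polygon is at most $C\Lambda$. So, for large $n_0$, the points in (a) are within distance $1$ of $[x_n,x_{n+1}]$, and those in (b) are within distance $1$ of $x_{n+1}$. As $A_{n+1}-A_n$ vanishes at $x_{n+1}$, we get $|d_{n+1}-d_n|\leq w_n+2s_n$. The normalization $d_n\to0$ then gives $|d_n|\leq Cs_n$, as announced.

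\emph{Verification of~\eqref{SD}.} Let $x$ be a point from which a step is made in phase $n$, with $t=0$ in part (a). Take $\theta_n=1-t$, $\theta_{n+1}=t$, the other coordinates zero, and $\mu=B_n(x)-w_n\theta_n$. Then $\mu\geq E_{n+1}-Cs_n\geq E_{n+1}/2$ for large $n_0$. We check~\eqref{KKT}.

If $|k-n|\geq2$, or if $k=n-1$ in part (b), then~\eqref{margin} gives
$$\mu-B_k(x)\geq c\max\{E_k,E_n\}-C(s_k+s_n)\geq0.$$
For $k=n+1$ in part (b), equality holds in~\eqref{KKT} by the choice of $t$. In part (a), both $H_n$ and $H_{n-1}$ increase in the direction $v_n$, by~\eqref{margin}. Hence $H_n(x)\leq H_n(\eta_n)=-w_n$ and, if $n>n_0$, $H_{n-1}(x)\geq H_{n-1}(\xi_n)\geq w_n$. These are the inequalities~\eqref{KKT} for $k=n+1$ and $k=n-1$. So every step is made with $\nabla f(x)$.

Finally, if $z_i$ belongs to phase $n>n_0$, then $f(z_i)\geq\mu\geq cE_n$. Counting the steps in part (a) of the previous phase gives $i\geq cR_n^2/E_n=cE_n^{-(1+2\hat\alpha)}$. Therefore $f(z_i)\geq c\,i^{-\beta_p-\eps}$. The finitely many points of phase $n_0$, at which $f$ is positive, are covered by decreasing the constant.
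\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AG14} F.~J. Arag\'on Artacho and M.~H. Geoffroy, Metric subregularity of the convex subdifferential in Banach spaces, \emph{J. Nonlinear Convex Anal.} 15 (2014), 35--47; arXiv:1303.3654.

\bibitem{BNPS17} J. Bolte, T.~P. Nguyen, J. Peypouquet and B.~W. Suter, From error bounds to the complexity of first-order descent methods for convex functions, \emph{Math. Program.} 165 (2017), 471--507.

\bibitem{B09} K. Bredies, A forward-backward splitting algorithm for the minimization of non-smooth convex functionals in Banach space, \emph{Inverse Problems} 25 (2009), 015005.

\bibitem{CT93} G. Chen and M. Teboulle, Convergence analysis of a proximal-like minimization algorithm using Bregman functions, \emph{SIAM J. Optim.} 3 (1993), 538--543.

\bibitem{DT96} R.~A. DeVore and V.~N. Temlyakov, Some remarks on greedy algorithms, \emph{Adv. Comput. Math.} 5 (1996), 173--187.

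\bibitem{FR83} S. Fitzpatrick and B. Reznick, Skewness in Banach spaces, \emph{Trans. Amer. Math. Soc.} 275 (1983), 587--597.

\bibitem{G91} O. G\"uler, On the convergence of the proximal point algorithm for convex minimization, \emph{SIAM J. Control Optim.} 29 (1991), 403--419.

\bibitem{KLOS14} J.~A. Kelner, Y.~T. Lee, L. Orecchia and A. Sidford, An almost-linear-time algorithm for approximate max flow in undirected graphs, and its multicommodity generalizations, \emph{Proc. 25th ACM--SIAM Symposium on Discrete Algorithms} (2014), 217--226.

\bibitem{KS23} J.~M. Klusowski and J.~W. Siegel, Sharp convergence rates for matching pursuit, arXiv:2307.07679.

\bibitem{LT23} A.~S. Lewis and T. Tian, The complexity of first-order optimization methods from a metric perspective, arXiv:2305.03208.

\bibitem{LS96} V.~A. Liskevich and Yu.~A. Semenov, Some problems on Markov semigroups, in \emph{Schr\"odinger Operators, Markov Semigroups, Wavelet Analysis, Operator Algebras}, Akademie Verlag, Berlin, 1996, 163--217.

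\bibitem{MRS13} I. Mukherjee, C. Rudin and R.~E. Schapire, The rate of convergence of AdaBoost, \emph{J. Mach. Learn. Res.} 14 (2013), 2315--2347.

\bibitem{N05} Yu. Nesterov, Smooth minimization of non-smooth functions, \emph{Math. Program.} 103 (2005), 127--152.

\bibitem{OS12} S. Ohta and K.-T. Sturm, Non-contraction of heat flow on Minkowski spaces, \emph{Arch. Ration. Mech. Anal.} 204 (2012), 917--944.

\bibitem{RQ26} P. Richt\'arik and X. Qian, Broximal gradient descent in general norms: convergence without Fej\'er monotonicity, arXiv:2611.24645.

\bibitem{R76} R.~T. Rockafellar, Monotone operators and the proximal point algorithm, \emph{SIAM J. Control Optim.} 14 (1976), 877--898.

\bibitem{THG17} A.~B. Taylor, J.~M. Hendrickx and F. Glineur, Exact worst-case performance of first-order methods for composite convex optimization, \emph{SIAM J. Optim.} 27 (2017), 1283--1313.

\end{thebibliography}

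\end{document}
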